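# Choosing the Tikhonov Parameter in Ill-Posed Problems – Matching Oracle Bounds and a Critical Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucka et al. found Stein's unbiased risk estimator (SURE) unreliable for choosing the Tikhonov parameter and suggested that biased risk estimators might do better. We determine how much can be gained, for Gaussian white noise of known variance. For every forward matrix we bound from both sides the smallest $K$ such that, uniformly over a ball of solutions, the mean squared error can be kept below $K$ plus $C$ times that of the best Tikhonov parameter. The lower bound holds for all estimators, and the upper bound is attained by a rule based on biased risk estimates. The bounds match up to an arbitrarily small change of $C$ and matrix-independent factors in $K$ and in the radius.

For $m$ unknowns, fixed noise level and $\|x\|^2\le m$, a threshold appears at root-exponential decay of the singular values. The deconvolution problem of Lucka et al., with rational kernel width $l$ and exact integration, lies on this threshold. It has a critical constant $C_l\in(1,\infty)$. For $C>C_l$ the optimal $K$ is bounded. For $1\le C<C_l$ it grows like a power of $m$, whose exponent we determine.

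## 1 Introduction

A parameter choice rule is commonly judged by comparing it with an oracle that knows the solution and picks the best parameter. For errors measured in the data space, unbiased risk estimation passes this test for every operator [8]. For errors in the unknown, there are positive results under conditions on the singular values [2, 11], but the method can be very unstable. This led Cavalier and Golubev [3] to the risk hull penalty for spectral cut-off with polynomially decaying singular values, which Marteau [13] extended to other linear filters. For exponentially decaying singular values, adaptation is known to have an unavoidable price [5, 15].

Lucka et al. [12] studied Tikhonov regularization in a discrete model of growing dimension $m$. For solutions with bounded coefficients, their Corollary 2 controls the excess loss of the SURE choice at the scale $(\sum_i\gamma_i^{-4})^{1/2}$, where $\gamma_i$ are the singular values. In their deconvolution example this scale is at least $e^{c\sqrt m}$, and their simulations show frequent severe undersmoothing. They attribute this to the risk estimator and propose to look for other, possibly biased, ones.

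Our first aim is to find the limit of that proposal for each individual matrix. The closest earlier result is due to Golubev [6]. It covers arbitrary singular values, but it is an upper bound relative to a *penalized* oracle. As noted there, for ordinary Tikhonov regularization the penalty grows at least like the square root of the dimension, even at a fixed parameter. We compare with the unpenalized oracle and prove matching upper and lower bounds, with no assumption on the singular values.

Our second aim is to evaluate these bounds for the example of [12]. It turns out to lie exactly between the problems where the oracle can be matched within every factor $C>1$ and those where it cannot be matched within any factor.

**Formal Introduction.** We observe
$$y=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_m),$$
where $A\in\mathbb R^{m\times n}\setminus\{0\}$ and $\sigma>0$ are known. As in [12], errors are measured after projection onto the range of $A^*$, so we take $x$ and all estimates in that range. Let
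$$\hat x_\alpha=(A^*A+\alpha I)^{-1}A^*y,\qquad \hat x_0=A^+y,\qquad \hat x_\infty=0 .$$
The risk (called MSEE in [12]) and the oracle risk are
$$R(\alpha,x)=\mathbb E\|\hat x_\alpha-x\|^2,\qquad R^*(x)=\min_{0\le\alpha\le\infty}R(\alpha,x).$$
For $C\ge1$ and $\rho\in(0,\infty]$, the best remainder in an oracle inequality with leading constant $C$ is
$$K(C,\rho)=\inf_{\hat\alpha}\ \sup_{\|x\|\le\rho}\Big[\mathbb E\|\hat x_{\hat\alpha(y)}-x\|^2-C\,R^*(x)\Big].$$
The infimum is over all measurable rules. These include SURE, its predictive version, the discrepancy principle and the minimizer of any biased risk estimate. We write $\underline K(C,\rho)$ for the corresponding infimum over *all* estimators $\tilde x(y)$. Clearly $0\le\underline K\le K\le\rho^2$, where the last bound comes from $\hat\alpha=\infty$.

Section 2 introduces the deterministic quantity that governs $K$ and $\underline K$. Section 3 contains the two general bounds, and Section 4 evaluates them. Section 5 concludes. All proofs are in Appendix A.

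## 2 The Oracle for Quadratic Regularization

### 2.1 Singular System and Discounted Regret

Let $\gamma_1\ge\dots\ge\gamma_r>0$ be the non-zero singular values of $A$. In the singular bases, $y_i=\gamma_ix_i+\varepsilon_i$ for $i\le r$, and any further components of $y$ are pure noise. Put
$$b_i(\alpha)=\frac{\alpha}{\gamma_i^2+\alpha},\qquad v_i(\alpha)=\frac{\gamma_i^2}{(\gamma_i^2+\alpha)^2}.$$
Then $R(\alpha,x)=B(\alpha,x)+V(\alpha)$ with
$$B(\alpha,x)=\sum_i b_i(\alpha)^2x_i^2,\qquad V(\alpha)=\sigma^2\sum_iv_i(\alpha).$$
The bias $B$ is non-decreasing in $\alpha$. The variance $V$ decreases continuously and strictly to $0$.

Define
$$I(s)=\frac{s-\log(1+s)}2,\qquad D(x)=\sum_iI\big(\gamma_i^2x_i^2/\sigma^2\big).$$
The number $D(x)$ is the Kullback–Leibler divergence from pure noise of data generated by independent centred Gaussian coefficients with variances $x_i^2$. The function $I$ is convex, and for $s\ge0$ and $p\ge1$,
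$$I(s)\le\min\{s/2,\ s^2/4\},\qquad I(ps)\ge pI(s).\tag{1}$$

Our central quantity is the *discounted regret*
$$H(C,\rho)=\sup_{\|x\|\le\rho}\ e^{-D(x)}\big(\|x\|^2-C\,R^*(x)\big).\tag{2}$$
The bracket is the amount by which the zero estimator violates the oracle inequality at $x$. The factor $e^{-D(x)}$ is, roughly, the chance that noise imitates such a signal. We always have $0\le H<\infty$.

### 2.2 A Deconvolution Example

The test problem of [12] is periodic convolution on $[-\frac12,\frac12]$. Its kernel $k_l$ has integral one, is proportional to $\exp(-1/(1-t^2/l^2))$ for $|t|<l$, and vanishes for $l\le|t|\le\frac12$. For the partition into $m$ equal intervals $E_i$, the matrix is
$$(A_{l,m})_{ij}=m\int_{E_i}\int_{E_j}k_l(s-t)\,dt\,ds .\tag{3}$$
We take these integrals exactly. The Fourier coefficients of $k_l$ oscillate within an envelope of order $j^{-3/4}e^{-\sqrt{2\pi lj}}$ (see (15)). Their decay is therefore root-exponential.

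## 3 Limits of Parameter Choice for an Arbitrary Matrix

### 3.1 A Lower Bound for All Estimators

**Theorem 1.** *For $1\le C<C'$ there is $c=c(C,C')>0$ such that, for all $A$, $\sigma$ and $\rho$,*
$$\underline K(C,\rho)\ \ge\ c\,H(C',c\rho).$$

The proof follows the constrained risk principle of Lepskii [10] and Brown and Low [1]: an estimator that is accurate at $x=0$ cannot react to signals that resemble noise. We use a prior that keeps the factor in front of $D$ in (2) equal to one. This precision is needed in Section 4.

A first consequence involves the rate $d_m$ of [12, Theorem 5].

**Corollary 1.** *Let $d=(\sum_i\gamma_i^{-4})^{1/2}/\sum_i\gamma_i^{-2}$. For every $C\ge1$ there is $c(C)>0$ with*
$$c(C)\,e^{-4C^2/d^2}\,V(0)\ \le\ \underline K(C,\infty)\ \le\ K(C,\infty)\ \le\ V(0).$$

Thus, if $d$ stays away from zero and no bound on $x$ is available, no method has a remainder of smaller order than unregularized least squares.

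### 3.2 A Rule Based on Biased Risk Estimates

Fix $\delta\in(0,1]$, $q=1+\delta$, a large number $T$, and $h>0$. Let $V_{\max}=\min\{\rho^2,V(0)\}$. Define $\alpha_0>\dots>\alpha_{\bar\jmath}$ by
$$V_j:=V(\alpha_j)=\min\{q^jTh,\ V_{\max}\},$$
where $\bar\jmath$ is the first index at which $V_{\max}$ is reached. For $j<k$ put
$$w_i^{jk}=\gamma_i^{-2}\big(b_i(\alpha_j)^2-qC\,b_i(\alpha_k)^2\big)_+,\qquad \hat M_{jk}=\sum_iw_i^{jk}(y_i^2-\sigma^2).$$
With $C_1=q^2C+2\delta$, let $\hat\jmath$ be the smallest minimizer of
$$Q(j)=\delta V_j+\max_{k>j}\big(\hat M_{jk}+V_j-C_1V_k\big)_+,\tag{4}$$
where an empty maximum is zero. The rule is $\hat\alpha=\alpha_{\hat\jmath}$.

**Theorem 2.** *For $1\le C<C'$ there are $\delta$, $T$ and $c$, depending only on $C$ and $C'$, with the following property. For all $A$, $\sigma$, $\rho$ and every positive $h\ge H(C,c\rho)$, the rule (4) satisfies*
$$\mathbb E\|\hat x_{\hat\alpha}-x\|^2\le C'R^*(x)+ch\qquad\text{for all }\|x\|\le\rho .$$
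*In particular, $K(C',\rho)\le c\,H(C,c\rho)$.*

**Remark 1.** The pairwise form of (4) follows Goldenshluger and Lepski [4]. The function $I$, as the Chernoff exponent of weighted $\chi^2$ sums, also underlies the penalty of [6]. The additional ingredient is the positive part in $w^{jk}$, which is tied to the target constant. It biases $\hat M_{jk}$, but it removes every component with $\gamma_i^2<(\sqrt{qC}-1)\alpha_k$. In SURE differences, the many components with $\gamma_i^2\ll\alpha$ each contribute noise of order $\sigma^2/\alpha$.

## 4 Dependence on the Ill-Posedness

We now fix $\sigma$, consider $m\times m$ matrices $A_m$, and let $m\to\infty$. In line with the assumption $\|x\|^2=O(m)$ of [12], we set
$$K_m(C)=K(C,\sqrt m).$$
All statements about $K_m$ in this section also hold for $\underline K(C,\sqrt m)$.

### 4.1 A Rate Function

The singular values near $\sqrt\alpha$ will be described by a measure in the variable $t=\gamma^2/\alpha$. Let $\mathcal F$ be the set of continuous functions $f$ on $(0,\infty)$ for which $|f(t)|/\min\{t,1/t\}$ is bounded. For $N\in\mathbb N$ and $\varphi\in\mathbb R/\pi\mathbb Z$ define $\nu_\varphi=\nu_{N,\varphi}$ by
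$$\int f\,d\nu_\varphi=\frac1N\sum_{k=1}^N\int_{\mathbb R}f\Big(e^u\cos^2\Big(\frac{\pi k}N+\varphi+\frac u2\Big)\Big)\,du ,$$
with $f(0)=0$. For $N=\infty$ let $\nu_\varphi=dt/t$ for every $\varphi$.

For $C>1$ put
$$v(t)=\frac t{(1+t)^2},\qquad w(t)=\frac1t\Big(1-\frac C{(1+t)^2}\Big)_+,$$
$$J_N(C)=\min_\varphi\ \min\Big\{\int I(s)\,d\nu_\varphi:\ s\ge0,\ \int ws\,d\nu_\varphi\ge C\int v\,d\nu_\varphi\Big\},\tag{5}$$
and set $J_N(1)=0$.

**Lemma 1.** *The inner minimum in (5) is attained at $s_\lambda=\lambda w/(1-\lambda w)$, for the unique $\lambda\in(0,1/\max w)$ that makes the constraint an equality. The function $J_N$ is a continuous, strictly increasing bijection of $[1,\infty)$ onto $[0,\infty)$.*

**Assumption 1.** We have $\gamma_{1,m}\le1$. Moreover, there are $N\in\mathbb N\cup\{\infty\}$, $\tau\in[0,\infty]$ and functions $n_\alpha,\varphi_\alpha$ such that, as $\alpha\to0$:

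1. $n_\alpha\to\infty$, $n_\alpha$ is bounded by a power of $\log(1/\alpha)$, and $\log(1/\alpha)/n_\alpha\to\tau$.
2. $\varphi$ takes every value modulo $\pi$ on $[\alpha,e^7\alpha]$. (This is immaterial if $N=\infty$.)
3. For every $f\in\mathcal F$,
$$\sup_{m\ge1/\alpha}\Big|\frac1{n_\alpha}\sum_if(\gamma_{i,m}^2/\alpha)-\int f\,d\nu_{\varphi_\alpha}\Big|\to0 .$$

**Proposition 1.** *Let Assumption 1 hold. Let $C>1$, or let $C=1$ and $\tau>0$. Then*
$$K_m(C)=\begin{cases}m^{\,1-J_N(C)/\tau+o(1)}&\text{if }J_N(C)\le\tau,\\ O(1)&\text{if }J_N(C)>\tau.\end{cases}\tag{6}$$

### 4.2 The Threshold

**Theorem 3.** *Let $\gamma_i^2=\exp(-\beta i^a)$ for $i\le m$, with $a,\beta>0$.*

1. *If $a<1/2$, then $K_m(C)=O(1)$ for every $C>1$.*
2. *If $a=1/2$, then (6) holds for every $C\ge1$, with $N=\infty$ and $\tau=\beta^2/2$.*
3. *If $a>1/2$, then $K_m(C)=m^{1+o(1)}$ for every $C\ge1$.*

In all three cases the condition number grows faster than any power of $m$. A rapidly growing condition number therefore does not by itself prevent a nearly optimal parameter choice.

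### 4.3 The Deconvolution Example

**Theorem 4.** *Let $l\in(0,1/2]$ be rational, and let $N$ be the denominator of $2l$ in lowest terms. Define $C_l\in(1,\infty)$ by $J_N(C_l)=2\pi l$. For the matrices (3),*
$$K_m(C)=\begin{cases}m^{\,1-J_N(C)/(2\pi l)+o(1)}&\text{if }1\le C\le C_l,\\ O(1)&\text{if }C>C_l.\end{cases}$$

**Remark 2.** All widths used in [12] are rational. At $C=1$ the exponent is one, which the estimator $\tilde x=0$ already achieves. Above $C_l$, the rule (4) has a remainder that does not grow with the discretization.

For orientation, a rough quadrature gives $J_\infty(1.4)\approx0.32$ and $J_\infty(1.5)\approx0.42$. Using $J_\infty$ in place of $J_{25}$ suggests $C_l\approx1.46$ for the width $l=0.06$ of [12]. These figures are not certified, and no result depends on them.

## 5 Conclusion

The discounted regret (2) determines, matrix by matrix, how well the Tikhonov oracle can be imitated. Biased risk estimates reach this limit in the sense of Theorems 1 and 2, and estimators outside the Tikhonov family cannot exceed it. For the test problem of [12], the remedy proposed there works above a critical factor $C_l>1$, and nothing achieves a bounded remainder below it.

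The rule (4) needs the noise level and the singular system. Our proof takes $T$ very large when $C'$ is close to $C$, so we make no claim about its performance at moderate $m$. We have not decided whether the remainder is bounded at $C=C_l$, and we do not treat irrational $l$.

## Appendix A: Proofs

In the proofs of Theorems 1 and 2 we rescale so that $\sigma=1$.

### Proof of Theorem 1

Take $z$ with $\|z\|\le c\rho$ and $\|z\|^2>C'R^*(z)$. Let $\alpha^*$ be its oracle parameter and let $D=D(z)$. Suppose that an estimator satisfies
$$\mathbb E_x\|\tilde x-x\|^2\le CR^*(x)+\kappa\qquad\text{for all }\|x\|\le\rho .$$
It suffices to show $\kappa\ge c\|z\|^2e^{-D}$. Taking $x=0$ gives $\mathbb E_0\|\tilde x\|^2\le\kappa$.

*The prior.* Put $\theta=(1+C/C')/2$, $\theta'=(1+\theta)/2$ and $s_i=\gamma_i^2z_i^2$. Choose $M$ such that $\theta s/2\le\theta'I(s)$ for $s\ge M$. With independent standard normal $g_i$, let
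$$X_i=\sqrt\theta\,z_ig_i\quad\text{if }s_i\le M,\qquad X_i=\sqrt\theta\,z_i\quad\text{if }s_i>M .$$
Then $\mathbb EX_i^2=\theta z_i^2$ and $\mathbb E\|X\|^4\le3\|z\|^4$. From now on $\mathbb P$ and $\mathbb E$ refer to the joint law of $X$ and $y=AX+\varepsilon$.

The log-likelihood ratio $\ell(y)$ of the marginal law of $y$ against pure noise is distributed as
$$\sum_{s_i\le M}\tfrac12\big(\theta s_i\zeta_i^2-\log(1+\theta s_i)\big)+\sum_{s_i>M}\big(\tfrac12\theta s_i+\sqrt{\theta s_i}\,\zeta_i\big),$$
with independent standard normal $\zeta_i$. By (1) and the choice of $M$, its mean is at most $\theta'D$. Its variance is at most $c_1D$, because $I(s)\ge s^2/(4+4M)$ for $s\le M$ and $\theta s\le 2I(s)$ for $s>M$. For $t>0$, Chebyshev's inequality gives
$$\mathbb P(\ell>D+t)\le\frac{c_1D}{((1-\theta')D+t)^2}\le\frac{c_2}t .$$

Let $G=\{\ell\le D+t,\ \|X\|\le\rho\}$. Then $\mathbb P(G^c)\le c_2/t+c^2$. Fix $t$ large and $c$ small so that $\sqrt{3\,\mathbb P(G^c)}\le(1-\theta)/2$.

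*The risk comparison.* We have
$$\mathbb E[\|X\|^21_G]\ge\Big(\theta-\frac{1-\theta}2\Big)\|z\|^2,\qquad \mathbb E[\|\tilde x\|^21_G]\le e^{D+t}\kappa ,$$
by Cauchy–Schwarz and a change of measure, respectively. Since $C/C'=2\theta-1$,
$$\mathbb E[\|\tilde x-X\|^21_G]\le C\,\mathbb ER(\alpha^*,X)+\kappa\le CR^*(z)+\kappa\le(2\theta-1)\|z\|^2+\kappa .$$
Inserting these three bounds into $\|\tilde x-X\|^2\ge\|X\|^2-2\|X\|\|\tilde x\|$ gives
$$\frac{1-\theta}2\|z\|^2\le\kappa+2\|z\|\sqrt{e^{D+t}\kappa}.$$
So $u=\sqrt{e^{D+t}\kappa}/\|z\|$ satisfies $u^2+2u\ge(1-\theta)/2$. Hence $u\ge(1-\theta)/6$, which is the claim after decreasing $c$. ∎

### Proof of Corollary 1

The upper bound follows from $\hat\alpha=0$. For the lower bound take
$$x_i^2=\frac{\sigma^2s_i}{\gamma_i^2},\qquad s_i=4C\gamma_i^{-2}\,\frac{\sum_k\gamma_k^{-2}}{\sum_k\gamma_k^{-4}} .$$
Then $\|x\|^2=4CV(0)$ and $R^*(x)\le V(0)$. By (1), $D(x)\le4C^2/d^2$. Apply Theorem 1 with $C'=2C$. ∎

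### Proof of Theorem 2

Choose $\delta$ so small that $q^3(C_1+\delta)<C'$. Assume $\delta T\ge4$ and
$$h\ge H\big(C,\ q\sqrt{C/\delta}\,\rho\big).$$
Below, $c$ denotes constants that depend only on $C$ and $\delta$. The symbol $o(1)$ refers to $T\to\infty$ and is uniform in $A,x,\rho,h$.

Fix $\|x\|\le\rho$ and write $B_j,R_j$ for the bias and risk at $\alpha_j$. Let $j_\circ$ minimize $R_j$, and mark quantities at this index by $\circ$.

The oracle parameter $\alpha^*$ satisfies $V(\alpha^*)\le R^*(x)\le\rho^2$, so $V(\alpha^*)\le V_{\max}$. The first grid point with $V_j\ge V(\alpha^*)$ shows that
$$R_\circ\le qR^*(x)+Th.\tag{7}$$
If $\bar\jmath=0$, the rule is deterministic and (7) finishes the proof. So assume $\bar\jmath\ge1$. Then $R_\circ\ge V_0=Th$.

Put $L(\alpha)=\log(\delta V(\alpha)/h)$ and $L_j=L(\alpha_j)\ge\log(\delta T)>1$. Since the grid is geometric, for every $U>0$,
$$j+1\le cL_j,\qquad\sum_{j:\,V_j\le U}V_j\le cU,\qquad\sum_jV_je^{-qL_j}\le ch=o(1)R_\circ.\tag{8}$$

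**Step 1: consequences of the bound on $H$.** Let $\alpha\in[\alpha_{\bar\jmath},\alpha_0]$ and write $V=V(\alpha)$, $L=L(\alpha)$. Define
$$w_i(\alpha)=\gamma_i^{-2}\big(1-Cb_i(\alpha)^2\big)\,1\{qCb_i(\alpha)^2\le1\}.$$
A non-zero $w_i(\alpha)$ is at least $\delta/(q\gamma_i^2)$. Also $0\le w_i^{jk}\le w_i(\alpha_k)$. We claim that, for $s_i\ge0$ and $p\ge1$,
$$\sum_iw_i(\alpha)s_i\ge p\,qCV\quad\Longrightarrow\quad\sum_iI(s_i)\ge pL.\tag{9}$$

To see this, discard the indices with $w_i=0$ and write $\sum w_is_i=p'qCV$ with $p'\ge p$. Set $z_i^2=s_i/(p'\gamma_i^2)$. Then
$$\|z\|^2\le q^2CV/\delta\le q^2C\rho^2/\delta,\qquad \|z\|^2-CR(\alpha,z)=qCV-CV\ge\delta V.$$
By (2), $e^{-D(z)}\delta V\le h$, that is, $D(z)\ge L$. Now (1) gives $\sum I(s_i)\ge p'D(z)\ge pL$, which proves (9).

Apply (9) with $p=1$ and equality on the left, first to a vector $s$ with one non-zero entry and then to $s$ proportional to $w$. Using (1) we obtain
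$$\max_iw_i(\alpha)\le cV/L,\qquad\sum_iw_i(\alpha)^2\le cV^2/L.\tag{10}$$

Next, if $0\le u_i\le w_i(\alpha)$ and $p\ge1$, then
$$\mathbb P\Big(\sum_iu_i(\varepsilon_i^2-1)\ge p\,qCV\Big)\le e^{-pL}.\tag{11}$$
Indeed, for $u\ne0$ choose $\lambda\in(0,1/\max u_i)$ such that $s_i=\lambda u_i/(1-\lambda u_i)$ satisfies $\sum u_is_i=pqCV$. The Chernoff bound with exponent $\lambda/2$ equals $\exp(-\sum I(s_i))$, and (9) applies.

Finally, let $t_0=\sqrt{qC}-1$ and $S=\{i:\gamma_i^2\ge t_0\alpha_{\bar\jmath}\}$. The index $\hat\jmath$ depends only on $(y_i)_{i\in S}$. We claim
$$\max_{i\in S}v_i(\alpha)\le cV/L.\tag{12}$$
For $i\in S$ put $\alpha'=\min\{\alpha,\gamma_i^2/t_0\}\ge\alpha_{\bar\jmath}$. Then $w_i(\alpha')\ne0$ and $L(\alpha')\ge L$, so (10) gives $\gamma_i^{-2}\le cV(\alpha')/L$. If $\alpha'=\alpha$, use $v_i\le\gamma_i^{-2}$. Otherwise combine
$$v_i(\alpha)\le\gamma_i^2/\alpha^2=\gamma_i^{-2}(t_0\alpha'/\alpha)^2\qquad\text{with}\qquad V(\alpha')\le(\alpha/\alpha')^2V .$$
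This proves (12).

**Step 2: comparison with smaller parameters.** Let $M_{jk}=\mathbb E\hat M_{jk}$. By the definition of $w^{jk}$,
$$B_j-qCB_k\le M_{jk}\le B_j-B_k.\tag{13}$$
Put $Z=Q(j_\circ)-\delta V_\circ$. We show that $\mathbb EZ=o(1)R_\circ$.

For $k>j_\circ$ write $u=w^{j_\circ k}$ and $\hat M_{j_\circ k}=M_{j_\circ k}+\xi_1+\xi_2$, where
$$\xi_1=\sum_iu_i(\varepsilon_i^2-1),\qquad\xi_2=2\sum_iu_i\gamma_ix_i\varepsilon_i .$$
From (13) and $R_\circ\le R_k$ we get $M_{j_\circ k}+V_\circ\le\min\{V_k,R_\circ\}$. By (10),
$$\operatorname{Var}\xi_1\le cV_k^2/L_k,\qquad\operatorname{Var}\xi_2\le4M_{j_\circ k}\max_iu_i\le cV_k\min\{V_k,R_\circ\}/L_k .$$
Let $\kappa_1\ge1/\delta$ be a constant that is large in terms of $C$ and $\delta$.

If $V_k\le\kappa_1R_\circ$, the $k$-th term in $Z$ is at most $|\xi_1|+|\xi_2|$, whose mean is at most $cV_k/\sqrt{L_k}$. By (8), these means sum to $o(1)R_\circ$.

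If $V_k>\kappa_1R_\circ$, the term is at most $(\xi_1-q^2CV_k)_++(\xi_2-\delta V_k)_+$. Integrating (11) over $p\ge q$ bounds the mean of the first summand by $cV_ke^{-qL_k}$. The variable $\xi_2$ is centred Gaussian with variance at most $cV_k^2/(\kappa_1L_k)$. So the second summand obeys the same bound when $\kappa_1$ is large. By (8), these means also sum to $o(1)R_\circ$.

**Step 3: comparison with larger parameters.** Put
$$W=\max_{j<j_\circ}\big(M_{jj_\circ}/q-\hat M_{jj_\circ}\big)_+ .$$
For $Y\sim\mathcal N(\mu,1)$ and $t\ge0$,
$$\mathbb Ee^{-t(Y^2-1)}=\frac{e^t}{\sqrt{1+2t}}\,e^{-t\mu^2/(1+2t)}\le\exp\Big(t^2-\frac{t\mu^2}{1+2t}\Big).$$
Take $\lambda=\sqrt{L_\circ}/V_\circ$ and $t=\lambda w_i^{jj_\circ}$. By (10), $1+2t\le q$ for large $T$, and therefore
$$\mathbb E\exp\big(\lambda(M_{jj_\circ}/q-\hat M_{jj_\circ})\big)\le\exp\Big(\lambda^2\sum_iw_i(\alpha_{j_\circ})^2\Big)\le c .$$
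With (8) this gives $\mathbb Ee^{\lambda W}\le cL_\circ$. By Jensen's inequality,
$$\mathbb EW\le V_\circ\log(cL_\circ)/\sqrt{L_\circ}=o(1)R_\circ .$$

**Step 4: the risk at the selected index.** Since $Q(\hat\jmath)\le\delta V_\circ+Z$,
$$V_{\hat\jmath}\le V_\circ+Z/\delta.\tag{14}$$
If $\hat\jmath\ge j_\circ$, it follows that $R_{\hat\jmath}\le R_\circ+Z/\delta$. If $\hat\jmath<j_\circ$, the same bound on $Q(\hat\jmath)$ gives
$$\hat M_{\hat\jmath j_\circ}+V_{\hat\jmath}\le(C_1+\delta)V_\circ+Z .$$
By (13), in this case
$$R_{\hat\jmath}\le qCB_\circ+q\big(\hat M_{\hat\jmath j_\circ}+V_{\hat\jmath}+W\big)\le q(C_1+\delta)R_\circ+q(Z+W).$$
Altogether, $\mathbb ER_{\hat\jmath}\le(q(C_1+\delta)+o(1))R_\circ$.

**Step 5: from risk to loss.** The $i$-th coordinate of $\hat x_\alpha-x$ is $\sqrt{v_i}\,\varepsilon_i-b_ix_i$. Conditioning on $(\varepsilon_i)_{i\in S}$ gives $\mathbb E\|\hat x_{\hat\alpha}-x\|^2=\mathbb E\,\mathcal L_{\hat\jmath}$, where
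$$\mathcal L_j=R_j+\sum_{i\in S}v_i(\varepsilon_i^2-1)-2\sum_{i\in S}b_ix_i\sqrt{v_i}\,\varepsilon_i$$
and $b_i,v_i$ are evaluated at $\alpha_j$.

Let $\mu_j=cV_j/L_j$ be the bound in (12). The last term is at most $2\sqrt{\mu_jB_j}\,|g_j|\le\delta B_j+\mu_jg_j^2/\delta$ for a standard normal $g_j$. Hence $\mathcal L_j\le qR_j+U_j$ with
$$U_j=\Big(\sum_{i\in S}v_i(\varepsilon_i^2-1)\Big)_++\mu_jg_j^2/\delta .$$
We have $\mathbb EU_j\le\sqrt{2\mu_jV_j}+\mu_j/\delta=o(1)V_j$. Moreover,
$$\mathbb E\exp\Big(\frac1{4\mu_j}\sum_{i\in S}v_i\varepsilon_i^2\Big)\le e^{V_j/(2\mu_j)},\qquad\mathbb Ee^{g_j^2/4}=\sqrt2 .$$
Since $V_j/\mu_j=L_j/c$, there is $\kappa_2=\kappa_2(C,\delta)$ with $\mathbb E(U_j-\kappa_2V_j)_+\le cV_je^{-qL_j}$.

On the event $V_{\hat\jmath}>2R_\circ$, (14) gives $V_{\hat\jmath}\le2Z/\delta$. Therefore, by (8) and Step 2,
$$\mathbb EU_{\hat\jmath}\le\sum_{j:\,V_j\le2R_\circ}\mathbb EU_j+\frac{2\kappa_2}\delta\,\mathbb EZ+\sum_j\mathbb E(U_j-\kappa_2V_j)_+=o(1)R_\circ .$$
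We conclude that
$$\mathbb E\|\hat x_{\hat\alpha}-x\|^2\le\big(q^2(C_1+\delta)+o(1)\big)R_\circ .$$
Fix $T$ large and use (7). The bound on $K$ follows by letting $h$ decrease to $H(C,c\rho)$. ∎

### Proof of Lemma 1

Each $\nu_\varphi$ is the image of $\nu_0$ under $t\mapsto e^{-2\varphi}t$. We need three properties, which are obvious for $N=\infty$.

- The function $\min\{t,1/t\}$ is integrable. Indeed, one period of the cosine located near $u$ contributes $O(e^{-|u|/2})$.
- We have $\nu_\varphi((0,1])=\infty$, because of the contribution of $u\le0$.
- For fixed $t>0$ and small $\eta$, $\nu_\varphi([t-\eta,t+\eta])\ge c_t\eta$. This holds because $u\mapsto e^u\cos^2(\varphi+u/2)$ is smooth and takes every positive value.

The function $w$ is smooth near a maximizer $t^*$, so $\max w-w(t)=O((t-t^*)^2)$. By the third property, $\int w^2/(\max w-w)\,d\nu_\varphi=\infty$. Hence $\int ws_\lambda\,d\nu_\varphi$ increases continuously and strictly from $0$ to $\infty$ on $0\le\lambda<1/\max w$. This gives the unique $\lambda$.

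Since $I'(s_\lambda)=\lambda w/2$, convexity yields the *tangent inequality*
$$I(s)\ge I(s_\lambda)+\tfrac\lambda2\,w\,(s-s_\lambda)\qquad(s\ge0).$$
Integrating it proves that $s_\lambda$ is optimal. By dominated convergence and strict monotonicity in $\lambda$, both $\lambda$ and the minimal value are continuous in $(C,\varphi)$. So $J_N$ is continuous and positive on $(1,\infty)$.

If $s$ is feasible for $pC$ with $p\ge1$, then $s/p$ is feasible for $C$. By (1), $J_N(pC)\ge pJ_N(C)$. Thus $J_N$ is strictly increasing and unbounded.

It remains to show $J_N(1+)=0$. Fix $t_1\in(0,1)$. For $C$ close to $1$ we have $w\ge2/3$ on $[t_1,1]$. Then
$$s=\frac{3\int v\,d\nu_0}{\nu_0([t_1,1])}\,1_{[t_1,1]}$$
is feasible. By (1) its cost is $O(1/\nu_0([t_1,1]))$, which tends to zero as $t_1\to0$. ∎

### Proof of Proposition 1

Fix $C>1$ and $c_0>0$. Write $H_m=H(C,c_0\sqrt m)$ and $J=J_N(C)$. For given $x$ and $\alpha\in(0,\infty)$ put $t_i=\gamma_i^2/\alpha$ and $s_i=\gamma_i^2x_i^2/\sigma^2$. Then
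$$\|x\|^2-CR(\alpha,x)\le\frac{\sigma^2}\alpha\,G,\qquad G:=\sum_i\big(w(t_i)s_i-Cv(t_i)\big),$$
with equality if $s_i=0$ whenever $w(t_i)=0$.

*Upper bound on $H_m$.* Let $CR^*(x)<\|x\|^2\le c_0^2m$, and let $\alpha$ be the oracle parameter of $x$. Then $\alpha<\infty$. Assumption 1 gives $V(1/m)/m\to\infty$, so $\alpha>1/m$ for large $m$. Also $G>0$. The tangent inequality gives
$$D(x)\ge\sum_if_\lambda(t_i)+\tfrac\lambda2G,\qquad f_\lambda=I(s_\lambda)-\tfrac\lambda2(ws_\lambda-Cv)\in\mathcal F .$$

Let $\eta>0$. By Lemma 1 and compactness, there are finitely many $\lambda>0$ such that, for every $\varphi$, one of them satisfies $\int f_\lambda\,d\nu_\varphi\ge J-\eta$. Since $Ge^{-\lambda G/2}$ is bounded, there is $\alpha_\eta>0$ such that
$$e^{-D(x)}\big(\|x\|^2-CR^*(x)\big)\le c\,\alpha^{-1}e^{-(J-2\eta)n_\alpha}\qquad\text{if }1/m\le\alpha\le\alpha_\eta .$$

If $\alpha>\alpha_\eta$, only indices with $(\sqrt C-1)\alpha_\eta\le\gamma_i^2\le1$ have $w(t_i)>0$. Their number is bounded in $m$, by Assumption 1 with $f=v$ at $\alpha_\eta$. Since $s\le4I(s)+2$, we get $G\le c(1+D(x))$. So the contribution of these $x$ to $H_m$ is bounded.

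It follows that $H_m=O(1)$ if $J>\tau$, and $H_m\le m^{1-J/\tau+o(1)}$ if $J\le\tau$.

*Lower bound on $H_m$ for $\tau>0$.* Let $\varphi$ and $\lambda$ attain (5), and take $\lambda'$ slightly larger than $\lambda$. Choose $\alpha\asymp(\log m)^p/m$ with $\varphi_\alpha=\varphi$, where $p$ is a large fixed number. Define $x$ by $s_i=s_{\lambda'}(t_i)$. Assumption 1 gives
$$\|x\|^2=O(n_\alpha/\alpha)=o(m),\qquad G\to\infty,\qquad D(x)=n_\alpha\Big(\int I(s_{\lambda'})\,d\nu_\varphi+o(1)\Big).$$
Letting $\lambda'\downarrow\lambda$ yields $H_m\ge m^{1-J/\tau-o(1)}$.

For $C>1$, (6) now follows for both $K$ and $\underline K$ from Theorems 1 and 2 and the continuity of $J_N$. For $C=1$, use $K_m(1)\le m$, monotonicity in $C$, and $J_N(1+)=0$. ∎

### Proof of Theorem 3

Let $a<1$ and $L=\log(1/\alpha)$. On bounded intervals, the points $u_i=\log(\gamma_i^2/\alpha)=L-\beta i^a$ have spacing $(1+o(1))/n_\alpha$, where
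$$n_\alpha=\frac1{a\beta}\Big(\frac L\beta\Big)^{1/a-1}.$$
Each interval $[k,k+1]$ contains $O(n_\alpha(1+|k|)^{1/a})$ of them. Riemann sums therefore give Assumption 1 with $N=\infty$. The limit $\tau$ equals $0$, $\beta^2/2$ or $\infty$ for $a<1/2$, $a=1/2$ or $a>1/2$, respectively. Apply Proposition 1.

Now let $a\ge1$. The spacing is at least $\beta$, so $V(\alpha)\le c/\alpha$. Choose $k=k(m)$ with $\gamma_k^{-2}=o(m)$ and $\gamma_k^{-2}=m^{1-o(1)}$, and put $\alpha=\gamma_k^2/(4C)$. Then $V(\alpha)\asymp\gamma_k^{-2}$. Let $x$ have the single non-zero coordinate $x_k^2=8CV(\alpha)$. Then
$$\|x\|^2=o(m),\qquad D(x)=O(1),\qquad \|x\|^2-2CR(\alpha,x)\ge2CV(\alpha).$$
Theorem 1 with $C'=2C$ and the bound $K_m\le m$ finish the proof. ∎

### Proof of Theorem 4

Let $L=\log(1/\alpha)$. We verify Assumption 1 with $n_\alpha=L/(2\pi l)$, so that $\tau=2\pi l$. The theorem then follows from Lemma 1 and Proposition 1.

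**Fourier coefficients.** We have $\hat k_l(j)=F(\omega_j)/F(0)$, where $\omega_j=2\pi lj$ and
$$F(\omega)=\int_{-1}^1e^{i\omega t-1/(1-t^2)}\,dt .$$
The leading asymptotics of $F$ are known, see [7]. We need one more term of the phase.

Deform $[-1,1]$ to the two segments through the point $i$. Their contributions are complex conjugates. With $t=1-z$ and $z=\varrho e^{-i\pi/4}$,
$$F(\omega)=2\operatorname{Re}\Big[e^{i\omega-i\pi/4}\int_0^{\sqrt2}\exp\Big(-e^{i\pi/4}\Big(\omega\varrho+\frac1{2\varrho}\Big)\Big)\,e^{-1/(4-2z)}\,d\varrho\Big].$$
Expand $e^{-1/(4-2z)}=e^{-1/4}(1-z/8+O(\varrho^2))$. With $\zeta=(1+i)\sqrt\omega$ and the modified Bessel function $\mathsf K_p$, we have [14, §§10.32, 10.40]
$$\int_0^\infty\varrho^{p-1}\exp\Big(-e^{i\pi/4}\Big(\omega\varrho+\frac1{2\varrho}\Big)\Big)d\varrho=2(2\omega)^{-p/2}\,\mathsf K_p(\zeta),$$
$$\mathsf K_p(\zeta)=\sqrt{\frac\pi{2\zeta}}\,e^{-\zeta}\Big(1+\frac{4p^2-1}{8\zeta}+O(|\zeta|^{-2})\Big).$$
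Extending the integral to infinity costs $O(e^{-\omega})$. The term $O(\varrho^2)$ contributes $O(\omega^{-3/2}\mathsf K_3(\sqrt\omega))$, which is a relative error $O(1/\omega)$ in the complex integral. Hence, for a real constant $c_1$,
$$\hat k_l(j)=g(\omega_j)(1+o(1))\cos\Big(\omega_j-\sqrt{\omega_j-c_1}-\frac{3\pi}8+O(1/j)\Big),\tag{15}$$
where $g(\omega)$ is a positive multiple of $\omega^{-3/4}e^{-\sqrt\omega}$.

**Discretization.** The matrix (3) is circulant and has norm one. Its singular values are
$$\Big|\sum_{p\in\mathbb Z}\hat k_l(j+pm)\operatorname{sinc}^2\frac{\pi(j+pm)}m\Big|,\qquad-\frac m2<j\le\frac m2,$$
where $\operatorname{sinc}t=\sin t/t$. By (15), the terms with $p\ne0$ sum to $O(e^{-c\sqrt m})$. For $m\ge1/\alpha$ they change each ratio $\gamma/\sqrt\alpha$ by $o(1/m)$. This is negligible, since $f(s^2)$ is uniformly continuous in $s\ge0$ and $\min\{s^2,s^{-2}\}$ is Lipschitz.

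The factor $\operatorname{sinc}^2(\pi j/m)$ lies in $[4/\pi^2,1]$. It changes the tail bounds below by at most a constant factor. In the central range, where $j=O(L^2)$, it tends to one. So it suffices to study
$$2\sum_{j\ge1}f(t_j),\qquad t_j=\hat k_l(j)^2/\alpha .$$

Put $u_j=\log(g(\omega_j)^2/\alpha)$. Define $\omega(\alpha)$ by $g(\omega(\alpha))^2=\alpha$, and let $\varphi_\alpha=-\sqrt{\omega(\alpha)}-3\pi/8$. The derivative of $\log g^2$ with respect to $\sqrt\omega$ is $-2-3/\sqrt\omega$. Thus $\sqrt{\omega(\alpha)}\sim L/2$, and part 2 of Assumption 1 holds because $7/2>\pi$. Fix a large $U$.

**The range $|u_j|\le U$.** Here $\sqrt{\omega_j}=\sqrt{\omega(\alpha)}-u_j/2+o(1)$, so
$$t_j=e^{u_j}\cos^2(\omega_j+\varphi_\alpha+u_j/2)+o(1).$$
Modulo $\pi$, the number $\omega_j$ depends only on $j$ modulo $N$, and it takes each value $\pi k/N$ once. Within a residue class, the $u_j$ have spacing $(1+o(1))\,4\pi lN/L$. By Riemann sums, this range contributes $n_\alpha$ times the integral defining $\int f\,d\nu_{\varphi_\alpha}$, restricted to $|u|\le U$, up to an error $o(L)$.

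**The range $u_j<-U$.** We have $t_j\le ce^{u_j}$, and each interval $[-k-1,-k]$ contains $O(L+k)$ of the $u_j$. This range contributes $O(Le^{-U/2})$.

**The range $u_j>U$.** Here we must show that the cosine in (15) is rarely very small. Fix a residue class modulo $N$. Without its error term, the cosine vanishes where $\sqrt{2\pi lj-c_1}=\pi k+\vartheta$, for a constant $\vartheta$ and integers $k$. These are the real points $j=P(k)$, where
$$P(k)=\frac{(\pi k+\vartheta)^2+c_1}{2\pi l}.$$
The leading coefficient $\pi/(2l)$ is irrational because $l$ is rational. By Weyl's theorem [9, Ch. 1], a real polynomial of positive degree with irrational leading coefficient is equidistributed modulo one along the positive integers. So this applies to $P$.

Assign each $j$ to the $k$ for which $\pi k+\vartheta$ is nearest to $\sqrt{2\pi lj-c_1}$. In the present range $k\le L$. Let $\eta=e^{-U/4}$. By equidistribution, at most $2\eta L+o(L)$ indices satisfy $|j-P(k)|<\eta$. For all other indices, apart from a number bounded in terms of $\eta$, (15) gives
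$$t_j\ge c\,e^{u_j}\,(j-P(k))^2/k^2 .$$
Here we used that the phase error $O(k^{-2})$ is negligible against $\eta/k$.

Let $\bar u_k$ be the smallest value $u_j>U$ in group $k$. Summing $\min\{1,1/t_j\}$ over the remaining indices of that group gives at most $c\,k\,e^{-\bar u_k/2}/\eta$. The numbers $\bar u_k$ exceed $U$ and grow at least linearly as $k$ decreases. Summing over $k$ and the residue classes, this range contributes
$$O\big(Le^{-U/2}/\eta+\eta L\big)+o(L)=O(Le^{-U/4})+o(L).$$

The part $|u|>U$ of the integral defining $\int f\,d\nu_\varphi$ is $O(e^{-U/2})$, uniformly in $\varphi$. Letting first $\alpha\to0$ and then $U\to\infty$ proves part 3 of Assumption 1. ∎
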